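# Foresight in Sampled Bellman Models: Prophet Constants, Ground-State Energies, and a Critical Noise Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Take a discounted Markov decision process whose controller must choose each action from a fresh pool of $N$ random candidates. Dai and Zhang found the leading term, of order $N^{-1/\alpha}$, of the resulting loss. This paper asks how much of that loss is recovered when the future pools, but not the future transitions, are known in advance. The order is unchanged, and the coefficient is determined by a distributional Bellman equation. When all states are equally easy to sample, foresight divides the coefficient by at most a sharp constant, equal to $e$ for $\alpha=1$. Over long horizons the coefficient obeys a soft Bellman lower bound, which is attained exactly when the optimal actions have deterministic transitions. The main theorem identifies the price of small transition noise as the ground-state energy of a Schrödinger operator on the half-line. In particular, a uniform slip probability $\eta$ costs order $\eta^{2/3}$. Ties are broken by a Parry measure, and a rare noisy optimal action is abandoned at a sharp threshold given by the first zero of the Bessel function $J_0$.

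## 1. Introduction

Suppose that a controller with a continuous action space is offered only $N$ sampled actions at each decision. Dai and Zhang [1] showed that its value falls short of the optimum by about $N^{-1/\alpha}h^\star$. Here $\alpha$ is the volume exponent of the near-optimal actions, and $h^\star$ solves a Poisson tangent equation. Their controller sees only the current pool. A tree search such as Sampled MuZero [2] sees more: it expands a candidate and inspects the pools that would follow it. It can then accept a worse action now in order to reach a better pool later.

The subject of this paper is the value of that information. The controller is shown the pool attached to every possible history, while the transitions remain unknown until they occur. How much of $h^\star$ does it recover, and how does it choose among tied optimal actions? Both answers depend on how random the transitions are. This is so even when all states are interchangeable, in which case the kernels drop out of the equation for $h^\star$.

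Comparisons between online and prescient decision makers are known as prophet inequalities. For finite MDPs, Merlis, Baudry and Perchet [3] determined worst-case ratios for reward lookahead, which grow with the size of the model and the horizon. For single-choice cost minimization, Livanos and Mehta [4] found constants that depend on the behavior of the cost law near zero.

With deterministic transitions, the tree of pools is a branching random walk, a model of search going back to Karp and Pearl [5]. Its speed is the first-birth constant of Kingman and Biggins [6, 7], and discounted versions are studied in [8, 9, 10]. The closest quantitative results are the Airy corrections for time-inhomogeneous branching processes of Maillard and Zeitouni [11], Nolen, Roquejoffre and Ryzhik [12], and Mallein [13]. In particular, [13, Theorem 1.3] predicts the one-state case of Corollary 5.7 below.

These branching results optimize over single paths. With random transitions a policy is a subtree, and minimization alternates with averaging. The main task here is to measure the effect of the averaging. The method is comparison with explicit sub- and supersolutions, as in the theory of reaction fronts [14, 15].

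**Contributions.**

(i) *The tangent limit and its entropy barrier.* The rescaled gap converges to the mean of a distributional fixed point (Theorem 3.1). It satisfies a sharp prophet inequality (Theorem 4.2), and a soft Bellman bound that is attained only without transition noise (Theorem 4.3, Corollary 5.8).

(ii) *The price of transition noise.* For any pattern of noise that is small on average, the first correction to the long-run gap is a ground-state energy. The potential is the Laplace exponent of the noise (Theorem 5.6).

(iii) *Tie-breaking and a critical threshold.* The optimal selection law is close to a Parry measure (Theorem 6.1). A class of optimal actions with weight $\delta$ and slip probability $\eta$ drops out of use at $\eta=\sqrt{8\delta/\alpha}/j_0$, where $j_0=2.404\ldots$ (Theorem 6.2).

**Organization and notation.** Section 2 defines the model, and Section 3 takes the limit $N\to\infty$. Sections 4–6 analyze the limiting model, Section 7 gives examples, and Section 8 concludes. States are written $x,x'$, and $P_{x,u}h=\sum_{x'}p_{xx'}(u)h(x')$. For a measure $\omega$, write $\omega(F)=\int F\,d\omega$. The positive constants $c,C$ may change from line to line.

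## 2. Random-Candidate Model with Foresight

### 2.1. The Sampled Model

The state space $\mathsf X$ is finite and the action spaces are compact. The rewards $r_x$ and kernels $p_{xx'}$ are continuous, and $\beta\in(0,1)$. Let $V^\star$ be the optimal value, and let
$$\Delta_x(u)=V^\star(x)-r_x(u)-\beta P_{x,u}V^\star\ge0$$
be the deficiency. A *pool* at $x$ consists of $N$ independent draws from a law $\mu_x$. It is recorded as pairs $(z_i,u_i)$, ranked by increasing $z_i=N^{1/\alpha}\Delta_x(u_i)$.

**Assumption 2.1.** For some $\alpha>0$ and every $x$, the pool converges in distribution, in the vague topology, to a Poisson process with intensity
$$\Lambda_x(dz,du)=\alpha z^{\alpha-1}dz\,\sigma_x(du).$$
Here $\sigma_x$ is a measure on $\{\Delta_x=0\}$ with mass $C_x\in(0,\infty)$. Moreover, $\sup_N\mathbb Ez_1^2<\infty$.

By [1, Proposition 4.1 and Lemma 4.4], this holds under the geometric and common-exponent hypotheses of that paper. For example, nondegenerate interior maxima in dimension $d$, sampled with a positive continuous density, give $\alpha=d/2$. Without foresight the rescaled gap converges [1, Theorem 5.3] to the solution of
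$$h^\star(x)=\mathbb E\min_i\{z_i+\beta P_{x,u_i}h^\star\},\tag{2.1}$$
where the pool is Poisson.

### 2.2. The Candidate Tree

A *node* is a finite history $v=(x_0,i_0,x_1,\dots,x_t)$ of states and ranks. Each node carries an independent pool for its last state, usable only at that node. A *policy* assigns a rank to every node, as a measurable function of all the pools.

When rank $i$ is chosen at $v$, the next state $x'$ is drawn from the kernel of $u_i$, and the process moves to the node $vix'$. Let $V_N^\circ$ be the optimal expected reward. The case $N=\infty$ denotes the tree with Poisson pools. The *occupation measure* of a policy, from a given initial state, is
$$\omega=(1-\beta)\sum_{t\ge0}\beta^t\,\mathrm{Law}(x_t,z_t,u_t),$$
where $(z_t,u_t)$ is the candidate chosen at time $t$.

**Proposition 2.2 (Pathwise Bellman equation).** Let $N\le\infty$. Put $H_0=0$ and, for a node $v$ with last state $x$,
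$$H_{n+1}(v)=\min_i\Big\{z_i+\beta\sum_{x'}p_{xx'}(u_i)H_n(vix')\Big\}.\tag{2.2}$$
Then $H_n$ increases to a solution $H$ of the same recursion, and choosing the least minimizing rank is optimal. Uniformly in $N$,
$$0\le\mathbb EH-\mathbb EH_n\le C\beta^n/(1-\beta).\tag{2.3}$$
For finite $N$, one has $N^{1/\alpha}(V^\star-V_N^\circ)(x)=\mathbb EH(x)$.

*Proof.* Conditionally on the pools, telescoping shows that the rescaled loss of a policy is the expectation of $\sum_t\beta^tz_t$. This cost is at least $H_n$ for every $n$.

The greedy policy, which always takes rank one, has mean cost at most $C/(1-\beta)$, so $H$ is finite. Only finitely many ranks have $z_i\le H(v)$, so the limit passes through the minimum in (2.2). Iterating the limiting recursion shows that the minimizing policy costs at most $H$.

For (2.3), follow the optimal $n$-step policy and then act greedily. The pools of generation $n$ and later are independent of the first $n$ decisions. ∎

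## 3. The Distributional Tangent Equation

Write $H^N$ for the solution at finite $N$, and reserve $H$ for $N=\infty$. Put $h^\circ(x)=\mathbb EH(x)$.

**Theorem 3.1 (Tangent limit under foresight).** Under Assumption 2.1, the following hold.

(a) $N^{1/\alpha}(V^\star-V_N^\circ)\to h^\circ$, and $0<h^\circ\le h^\star$.

(b) The laws of the $H(x)$ are the unique integrable laws on $[0,\infty)$ satisfying
$$\mathbb P(H(x)>s)=\exp\Big\{-\int\mathbb E\Big(s-\beta\sum_{x'}p_{xx'}(u)H(x')\Big)_+^\alpha\sigma_x(du)\Big\},\tag{3.1}$$
where the variables on the right are independent.

(c) The occupation measures of the optimal policies of Proposition 2.2 converge weakly to that of the Poisson tree.

*Proof. Step 1: values.* By Skorokhod's theorem, couple the pools node by node so that each ranked point converges almost surely. Costs are nonnegative and the limiting $z_i$ tend to infinity. Induction in (2.2) therefore gives $H_n^N(v)\to H_n(v)$ almost surely.

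These variables are dominated by the greedy costs, which are bounded in $L^2$. Together with (2.3), this gives $H^N(v)\to H(v)$ in $L^1$. Positivity follows from $H\ge z_1$. By Jensen's inequality $h^\circ$ is a subsolution of (2.1), so $h^\circ\le h^\star$.

*Step 2: the fixed point.* By the marking theorem, the terms in the minimum defining $H(x)$ form a Poisson process. Its void probability is (3.1).

Given another solution, place independent terminal costs with those laws at generation $n$. The value at the root again has the given law. It is at least $H_n$, and its mean is at most $\mathbb EH_n+C\beta^n$. Letting $n\to\infty$ proves uniqueness.

*Step 3: selection.* The Poisson process in Step 2 has a diffuse intensity, so the minimizing rank is almost surely unique. At finite $N$ the minimizer satisfies $z_i\le H^N(v)$, so its rank is tight. By Step 1 the two ranks agree, at each fixed node, with probability tending to one. Continuity of the kernels gives (c). ∎

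**Remark 3.2.** Equation (2.1) is obtained by replacing the successors' values by their means. From now on $N=\infty$, and all further limits are taken after this one.

## 4. The Entropy Barrier

For $\rho>0$, define
$$\theta(\rho)=e\,(\Gamma(1+\alpha)\rho)^{1/\alpha},\qquad\gamma(\rho)=\alpha/\theta(\rho).$$
Then
$$\int_0^\infty e^{\alpha-\theta(\rho)z}\alpha z^{\alpha-1}dz=1/\rho.\tag{4.1}$$

### 4.1. A Prophet Inequality

**Lemma 4.1.** Let $a(x,z,u)$ be measurable and bounded below, with $\int e^{-a}d\Lambda_x\le1$ for all $x$. Then every policy satisfies $\omega(a)\ge0$.

*Proof.* Put $A_0=0$ and
$$A_{n+1}(v)=\inf_i\Big\{a(x,z_i,u_i)+\sum_{x'}p_{xx'}(u_i)A_n(vix')\Big\}.$$
Bounding a supremum by a sum and using convexity gives
$$\mathbb Ee^{-A_{n+1}(x)}\le\int e^{-a}\sum_{x'}p_{xx'}(u)\,\mathbb Ee^{-A_n(x')}\,d\Lambda_x .$$
Hence $\mathbb Ee^{-A_n}\le1$, and so $\mathbb EA_n\ge0$. The expected sum of the first $n$ values of $a$ under any policy is at least $\mathbb EA_n$. Summation by parts gives
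$$\omega(a)\ge(1-\beta)^2\sum_{n\ge1}\beta^{n-1}\mathbb EA_n\ge0.\qquad∎\tag{4.2}$$

**Theorem 4.2 (Prophet inequality).** For all kernels and all $\beta$,
$$h^\star\le\kappa_\alpha\Big(\frac{\max_xC_x}{\min_xC_x}\Big)^{1/\alpha}h^\circ,\qquad\kappa_\alpha=\frac e\alpha\,\Gamma\Big(1+\frac1\alpha\Big)\Gamma(1+\alpha)^{1/\alpha}.$$

*Proof.* Lemma 4.1 with $a=\theta(\max C_x)z-\alpha$ gives $(1-\beta)h^\circ\ge\gamma(\max C_x)$. Taking rank one in (2.1) gives
$$(1-\beta)\max_x h^\star(x)\le\Gamma(1+1/\alpha)(\min C_x)^{-1/\alpha}.$$
Divide the two bounds. ∎

For quadratic maxima, the constant is $\kappa_{1/2}=e\pi$ in dimension one and $\kappa_1=e$ in dimension two. Its sharpness is proved in Corollary 5.8.

### 4.2. The Soft Bellman Bound

Let
$$(\mathcal S\varphi)(x)=\log\int e^{P_{x,u}\varphi}\sigma_x(du)$$
be the operator of maximum causal entropy control [16]. Draw an edge $x\to x'$ when $\int p_{xx'}d\sigma_x>0$, and suppose that this graph is strongly connected.

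The map $\mathcal S$ is monotone and commutes with the addition of constants. Along each edge, $\mathcal S(t\mathbf 1_{x'})(x)\to\infty$ as $t\to\infty$. By the theorem of Gaubert and Gunawardena [17], these properties give $\varphi$ and $\rho$ with $\mathcal S\varphi=\varphi+\log\rho$.

**Theorem 4.3 (Noise makes the barrier strict).** Hold $\sigma_x$ and the kernels fixed, as happens when $r_x=-\Delta_x$ is fixed. Then, for every $x$,
$$\liminf_{\beta\to1}(1-\beta)h^\circ(x)\ge\gamma(\rho).$$
The inequality is strict unless, at every state, $\sigma_x$-almost every action has a deterministic transition.

*Proof. Step 1: the values do not concentrate.* Take $\theta=\theta(\rho)$ and $a=\theta z-\alpha$, and define $A_n$ as in Lemma 4.1. For $n\ge1$, one has $\mathbb P(A_n(x)>s)=e^{-L(s)}$ with
$$L(s)=\theta^{-\alpha}\int\mathbb E\Big(s+\alpha-\sum_{x'}p_{xx'}(u)A_{n-1}(x')\Big)_+^\alpha\sigma_x(du).$$
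Thus $L(s+1)\le2^\alpha(L(s)+\theta^{-\alpha}C_x)$. For every $s$, it follows that $\mathbb P(A_n\le s)\ge1/2$ or $\mathbb P(A_n>s+1)\ge c$.

Hence $Z=e^{-A_n}/\mathbb Ee^{-A_n}$ satisfies $\mathbb P(|\log Z|\ge1/2)\ge c$, and
$$\mathbb E\sqrt Z=1-\tfrac12\mathbb E(\sqrt Z-1)^2\le1-c.$$
The function $p\mapsto\log\mathbb EZ^p$ is convex and vanishes at $0$ and $1$. Uniformly in $n\ge1$ and $p\in[0,1]$, therefore,
$$\mathbb Ee^{-pA_n}\le e^{-c\min(p,1-p)}(\mathbb Ee^{-A_n})^p.$$

*Step 2: iteration.* Put $\varphi_n(x)=\log\mathbb Ee^{-A_n(x)}$. The subtrees of distinct successors are independent. So Step 1 and (4.1) give $\varphi_{n+1}\le\mathcal R\varphi_n$, where
$$(\mathcal R\varphi)(x)=\log\int\exp\Big\{P_{x,u}\varphi-c\big(1-\max_{x'}p_{xx'}(u)\big)\Big\}\sigma_x(du)-\log\rho .$$
The eigenvector satisfies $\mathcal R\varphi\le\varphi$. Hence $\varphi_n\le C$ and $\mathbb EA_n\ge-C$.

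If some state has a positive mass of random transitions, then $\mathcal R\varphi<\varphi$ at that state. The iterates $\mathcal R^j\varphi$ decrease, and strictness passes backward along one edge at each iteration. Thus $\mathcal R^{|\mathsf X|}\varphi\le\varphi-c$, which gives $\mathbb EA_n\ge cn-C$. In both cases, the first inequality in (4.2) completes the proof. ∎

## 5. The Price of Transition Noise

### 5.1. Nominal Dynamics and the Noise Potential

Let $f=f(x,u)$ be the most likely successor of $(x,u)$, with ties broken by index. A transition to any other state is a *slip*. Put
$$b=\beta p_{xf}(u),\qquad\varepsilon=1-b,\qquad M_{xx'}=\sigma_x\{u:f(x,u)=x'\}.$$
When $M$ is irreducible, let $\rho_0$ be its Perron root and $\psi$ its right eigenvector with $\min\psi=1$. Set $\theta_0=\theta(\rho_0)$ and $\gamma_0=\gamma(\rho_0)$. The measures
$$q_x(du)=\frac{\psi_f}{\rho_0\psi_x}\,\sigma_x(du)$$
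are probabilities. They define the Parry chain [18] $Q_{xx'}=q_x\{f=x'\}$, whose stationary law is written $m$. Define
$$\omega^\star(x,dz,du)=m_x\,\frac{\theta_0^\alpha z^{\alpha-1}e^{-\theta_0z}}{\Gamma(\alpha)}\,dz\,q_x(du).$$

**Assumption 5.1.** A sequence of models is given, with fixed $\mathsf X$ and $\alpha$. The matrices $M$ converge to a nonzero irreducible matrix, and $\bar\varepsilon:=\omega^\star(\varepsilon)\to0$.

The index of the sequence is suppressed, and constants do not depend on it. Individual actions may remain very noisy. For a potential $k$ on $(0,\infty)$, let
$$\mathfrak e(k)=\inf\Big\{\int_0^\infty\Big(\frac\alpha2\phi'^2+k\phi^2\Big):\ \phi\in C_c^\infty(0,\infty),\ \int\phi^2=1\Big\}.$$
This is the bottom of the Dirichlet spectrum of $-\frac\alpha2\partial^2+k$. The *noise potential* and its energy are
$$K(y)=\omega^\star(1-e^{-y\varepsilon}),\qquad\mathcal E=\mathfrak e(K).\tag{5.1}$$

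The potential has a heuristic reading. In the units below, a subtree is cheaper than usual by $y$ with probability about $e^{-y}$. To pass this saving through an action of weight $b$, the nominal successor must be cheaper by $y/b$. That is rarer by a factor of about $e^{-y\varepsilon}$.

### 5.2. Rescaled Potentials and Test Functions

**Lemma 5.2 (Ground-state energy).**

(a) If $k\ge0$ is nondecreasing, then for every $r>0$,
$$\min\{\alpha r^{-2},k(r)\}\le\mathfrak e(k)\le k(r)+\tfrac12\alpha\pi^2r^{-2}.$$

(b) Suppose nondecreasing potentials $k_j$ have a common lower bound and converge to $k$ locally uniformly on $(0,\infty)$. Then $\mathfrak e(k_j)\to\mathfrak e(k)$.

*Proof.* (a) For the lower bound use $\int_0^r\phi^2\le\frac12r^2\int\phi'^2$. For the upper bound use a sine on $(0,r)$.

(b) Assume $k_j\ge0$. Test functions have compact support, so $\limsup\mathfrak e(k_j)\le\mathfrak e(k)$. For the converse, fix $r>1$. Monotonicity gives
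$$k_j(s)\ge k(s\wedge r)\mathbf 1\{s\ge1/r\}-o(1).$$
Choose $\chi_1^2+\chi_2^2=1$, with supports in $[0,r]$ and $[r/2,\infty)$ and derivatives $O(1/r)$. The standard localization identity
$$\sum_i\int(\chi_i\phi)'^2=\int\phi'^2+\int\phi^2\sum_i\chi_i'^2,$$
together with (a), gives
$$\mathfrak e(k(\cdot\wedge r))\ge\min\{\mathfrak e(k),k(r/2)\}-Cr^{-2}\ge\mathfrak e(k)-C'r^{-2}.$$
Deleting the potential on $(0,1/r)$ lowers the quadratic form by at most $\frac12k(1)r^{-2}\int\phi'^2$, a relative error $O(r^{-2})$. Let $r\to\infty$. ∎

Since $0<K(y)\le\bar\varepsilon y$, Lemma 5.2(a) gives $0<\mathcal E\to0$. Put $\ell=\mathcal E^{-1/2}$.

Section 6 requires a *toll*: a measurable function $\tau(x,u)$ with $|\tau|\le1$ and $\omega^\star(|\tau|)=O(\ell^{-2})$. Define
$$K_x^\tau(y)=\int(1-e^{-\tau-y\varepsilon})\,dq_x,\qquad\mathcal E^\tau=\mathfrak e\Big(\sum_xm_xK_x^\tau\Big).$$
Lemma 5.2(a) with $r=\sqrt\alpha\,\ell/2$ gives $K(r)\le\ell^{-2}$. By concavity,
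$$K_x^0(y)\le C\ell^{-2}(1+y/\ell),\qquad\int\varepsilon\,dq_x\le C\ell^{-2},\qquad1-\beta\le C\ell^{-3}.\tag{5.2}$$
The last two bounds follow from the first at $y=1$ and $y=\ell$, since $1-\beta\le\varepsilon\le1$.

The functions $\ell^2K_x^\tau(\ell s)$ are concave, nondecreasing and locally uniformly bounded. They have a common lower bound $-B_0$. It suffices to argue along subsequences, so assume that they converge locally uniformly on $(0,\infty)$ to functions $k_x$. Write $k=\sum_x(\lim m_x)k_x$, and use the same convention for other families of potentials. By scaling and Lemma 5.2(b),
$$\mathfrak e(k)=\lim\mathcal E^\tau/\mathcal E,$$
which equals $1$ when $\tau=0$.

For a fixed real $\lambda$, put
$$\theta=\theta_0e^{-\lambda/(\alpha\ell^2)},\qquad X=\theta z-\alpha.$$
Let $\zeta+\alpha$ have the Gamma law with shape $\alpha$ and rate $1$. Then $\zeta\ge-\alpha$, $\mathbb E\zeta=0$ and $\mathbb E\zeta^2=\alpha$. For a pool at $x$ and $J\ge0$, Campbell's formula reads
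$$\mathbb E\sum_iJ(X_i,u_i)=e^{\lambda/\ell^2}\psi_x\int\psi_f^{-1}\,\mathbb E[e^\zeta J(\zeta,u)]\,q_x(du).\tag{5.3}$$

**Lemma 5.3 (Averaging over states).** Let $\phi,\tilde k_x\in C_b^3(\mathbb R)$, and put $\mathcal L\phi=\frac\alpha2\phi''+(\lambda-\tilde k)\phi$. There are $a_x\in C_b^3(\mathbb R)$ such that the functions
$$g_x(y)=\phi(s)\big(1+\ell^{-2}a_x(s)\big),\qquad s=y/\ell,$$
satisfy, uniformly in $y$,
$$e^{\lambda/\ell^2}\int\mathbb Eg_f(y+\zeta)\,dq_x=g_x(y)+\ell^{-2}\big[\mathcal L\phi+\tilde k_x\phi\big](s)+o(\ell^{-2}).\tag{5.4}$$

*Proof.* For the limiting matrix $Q$, solve $a_x-(Qa)_x=\tilde k-\tilde k_x$. The right side has stationary mean zero, so a solution can be chosen linearly in it. By Taylor's formula, the left side of (5.4) is
$$\phi+\ell^{-2}\big[\lambda\phi+\tfrac\alpha2\phi''+(Qa)_x\phi\big]+o(\ell^{-2}).$$
Substitute the equation for $a$. ∎

### 5.3. The Lower Bound

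**Proposition 5.4.** If $\lambda<\mathfrak e(k)$, then eventually every policy satisfies $\omega(X+\tau)\ge-C(1-\beta)$.

*Proof. Step 1: a trial law.* Fix $\lambda<\lambda'<\mathfrak e(k)$. By truncation, one-sided mollification and Lemma 5.2(b), choose $0<s_0<s_1$ and smooth nondecreasing minorants $\tilde k_x$ of $k_x$ with $\mathfrak e(\tilde k)>\lambda'$. They are taken equal to $-B_0$ on $(-\infty,s_0]$ and constant on $[s_1,\infty)$.

Necessarily $\tilde k(s_1)>\lambda'$. Let $\phi_0$ be the solution of $\frac\alpha2\phi_0''=(\tilde k-\lambda')\phi_0$ that is a positive decaying exponential on $[s_1,\infty)$. It has no zero in $[0,\infty)$. Otherwise its restriction beyond the last zero would have Rayleigh quotient $\lambda'$.

For small $c>0$, the function $\phi=\phi_0+c$ satisfies
$$\mathcal L\phi=-(\lambda'-\lambda)\phi_0+c(\lambda-\tilde k)\le-c'\quad\text{on }[0,\infty).$$
Multiply it by a constant and extend it from $[0,\infty)$ so that $\phi\in C_b^3(\mathbb R)$ and $\phi\ge2$. With $g_x$ from Lemma 5.3, put
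$$\bar g_x(y)=g_x(y)-\ell^{-1}e^{-\max(y,-\alpha)},\qquad F_x(y)=\psi_xe^{-y}\bar g_x(y).$$
Eventually $1\le\bar g_x\le C$, and $\log\bar g_x$ is $C/\ell$-Lipschitz. Hence $\min(1,F_x)$ is the tail function of a variable $W_x\ge0$ with $\mathbb Ee^{15W_x/16}\le C$. Take these variables independent.

*Step 2: one chance node.* Let $\tilde\varepsilon=\min(\varepsilon,1/4)$. The claim is that, for some constant $B$, all $y>0$ and all $w\ge y-\alpha-1$,
$$\mathbb P\Big(\beta\sum_{x'}p_{xx'}(u)W_{x'}>w\Big)\le F_f(w)\,e^{-\tilde\varepsilon y'},\qquad y':=\min(y,s_1\ell)-B.\tag{5.5}$$

Suppose first that $\varepsilon\le1/4$. Write the sum as $bW_f+S$. The weights in $S$ total at most $\varepsilon$, so Jensen's inequality gives $\mathbb Ee^{2S}\le e^{C\varepsilon}$. The Lipschitz bound gives
$$F_f\Big(\frac{w-S}b\Big)\le F_f(w)\exp\Big\{-\frac\varepsilon b\Big(w-\frac{C|w|}\ell\Big)+2S\Big\}.$$
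After taking expectations, the probability in (5.5) is at most $F_f(w)\exp\{C\varepsilon-(1-C/\ell)\varepsilon y\}$. This proves the claim in this case.

If $\varepsilon>1/4$, every weight $\beta p_{xx'}(u)$ is less than $3/4$. Chernoff's bound then gives a probability at most $Ce^{-5w/4}$, and (5.5) again holds for large $B$.

*Step 3: the supersolution inequality.* Fix $y>0$ and put $d=1-e^{-\tau-\tilde\varepsilon y'}$. Attach independent copies of the $W_{x'}$ to each candidate of a pool at $x$. By a union bound, (5.3) and (5.5),
$$\mathbb P\Big(\max_i\Big\{\beta\sum_{x'}p_{xx'}(u_i)W_{x',i}-X_i-\tau(x,u_i)\Big\}>y\Big)\le\psi_xe^{-y}G_x(y),\tag{5.6}$$
where
$$G_x(y)=e^{\lambda/\ell^2}\int(1-d)\,\mathbb E\bar g_f(y+\zeta+\tau)\,dq_x .$$

By (5.2), $\int(|d|+|\tau|)\,dq_x\le C\ell^{-2}$. Also $\mathbb E\bar g_f(y+\zeta+\tau)=\phi(s)+O(1/\ell)$ and $\mathbb Ee^{-\zeta}=(e/2)^\alpha$. Thus (5.4) gives, uniformly in $y>0$,
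$$G_x(y)-\bar g_x(y)=\ell^{-2}\Big[\mathcal L\phi+\Big(\tilde k_x-\ell^2\!\int d\,dq_x\Big)\phi+o(1)\Big]-\frac{(e/2)^\alpha-1}{\ell}\,e^{-y}.$$

For $y\le B$, the last term dominates. For $y>B$,
$$\ell^2\int d\,dq_x\ge\tilde k_x(s)-o(1).$$
Indeed, the left side is at least $-B_0$, which suffices for $s\le s_0$. For $s\ge s_0$ it equals $k_x(s\wedge s_1)+o(1)$, because replacing $\tilde\varepsilon$ by $\varepsilon$ causes an exponentially small error. Since $\mathcal L\phi\le-c'$, eventually $G_x\le\bar g_x$ on $(0,\infty)$.

*Step 4: comparison.* Let $\hat H_n$ be the optimal discounted $n$-step cost for the stage cost $X+\tau$. Initially $-\hat H_0=0\le W_x$. By (5.6) and induction, $-\hat H_n(x)$ is stochastically dominated by $W_x$ for every $n$. Hence $\mathbb E\hat H_n\ge-C$. Let $n\to\infty$. ∎

### 5.4. The Upper Bound

**Proposition 5.5.** Let $\tau=0$ and $\lambda>1$. Then eventually $\theta(1-\beta)h^\circ\le\alpha$.

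*Proof. Step 1: a compactly supported profile.* Since $\mathfrak e(k)=1$, one can choose $I=(s_0,s_1)$ with $0<s_0<s_1<\infty$, and smooth $\tilde k_x\ge k_x$ on $\bar I$, so that $-\frac\alpha2\partial^2+\tilde k$ has principal Dirichlet eigenvalue $\lambda'<\lambda$ on $I$.

Put $R(s)=(s-s_0)(s_1-s)$. The positive eigenfunction $\phi_0$ dominates a positive multiple of $R$. For small $c>0$, the function $\phi=\phi_0-cR$ does too, and
$$\mathcal L\phi=(\lambda-\lambda')\phi_0+c\alpha-c(\lambda-\tilde k)R\ge c\alpha\quad\text{on }\bar I.$$
Extend $\phi$ and $\tilde k_x$ to functions in $C_b^3(\mathbb R)$, with $\phi\le0$ off $I$. With $g_x$ from Lemma 5.3, put
$$F_x(y)=\ell^{-3}\psi_xe^{-(y-s_0\ell)}g_x(y)_+ .$$
This function vanishes off $\ell I$ and is at most $C\ell^{-3}$.

*Step 2: the subsolution inequality.* Let $y\in\ell I$, $w=y+\zeta$ and $d=1-e^{-\varepsilon w/b}$. By (5.3),
$$\mathbb E\sum_iF_{f_i}\Big(\frac{y+X_i}{b_i}\Big)\ge\ell^{-3}\psi_xe^{-(y-s_0\ell)}\,e^{\lambda/\ell^2}\!\int\mathbb E\big[(1-d)g_f(w/b)\big]dq_x.\tag{5.7}$$
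The function $g_f$ is $C/\ell$-Lipschitz, and $te^{-t}\le1-e^{-t}$. Hence
$$(1-d)g_f(w/b)=g_f(w)-d\,\phi(s)+O\big(d(1+|\zeta|)/\ell\big).$$
Separating the cases $\varepsilon\le\ell^{-1/2}$ and $\varepsilon>\ell^{-1/2}$ gives
$$\int d\,dq_x\le K_x^0\big((1+2\ell^{-1/2})w\big)+e^{-c\sqrt\ell}.$$
By Jensen's inequality, the expectation of this bound is at most $\ell^{-2}(\tilde k_x(s)+o(1))$. By (5.2), the error term above integrates to $O(\ell^{-3})$.

Lemma 5.3 now shows that the right side of (5.7) is at least $(1+c\ell^{-2})F_x(y)$. Since $F_x\le C\ell^{-3}$, eventually
$$1-\exp\Big\{-\mathbb E\sum_iF_{f_i}\Big(\frac{y+X_i}{b_i}\Big)\Big\}\ge F_x(y).\tag{5.8}$$

*Step 3: a cheap nominal ray.* The *nominal tree* consists of the histories without slips. Along one of its rays, put $Y_0=y$ and $Y_t=(Y_{t-1}+X_t)/b_t$. By the Poisson void formula, (5.8) and induction, the probability that some nominal path keeps $Y_t\in\ell I$ for $n$ steps is at least $F_x(y)$.

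Each node has finitely many children satisfying this constraint. König's lemma therefore gives the same bound for an infinite ray. On such a ray,
$$y+\sum_{t\ge1}b_1\cdots b_{t-1}X_t=\lim_tb_1\cdots b_tY_t=0.$$
Let $D(x)$ be the minimum of $\sum_tb_1\cdots b_{t-1}X_t$ over nominal rays. It is attained, as in Proposition 2.2. Taking $y=s_0\ell+1$ gives
$$\mathbb P(D(x)\le-s_0\ell)\ge c\ell^{-4}.$$

*Step 4: amplification.* The actions with $b\ge1/2$ have $\sigma_x$-mass at least $c$. Suppose $a\ge0$ and $\mathbb P(D(x')\le-a)\ge p$ for all $x'$. The recursion $D=\min_i(X_i+b_iD_i)$ then gives
$$\mathbb P(D(x)>-a/2+t)\le e^{-cpt^\alpha},\qquad t\ge0.$$
Apply this $\lceil8/\alpha\rceil+1$ times with $t=\sqrt\ell$. The result is $\mathbb P(D(x)\le-c\ell)\ge1/2$. One more application, integrated over $t$, gives $\mathbb ED(x)\le-c\ell+C\le0$.

*Step 5: slips.* Put $\hat H=\theta H-\alpha/(1-\beta)$. Follow a minimizing nominal ray until the first slip, and act optimally afterwards. This gives
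$$\hat H(x)\le D(x)+\sum_vc_v\hat H(v),$$
where $v$ ranges over the nodes entered by a first slip. The weights $c_v\ge0$ depend only on the nominal tree. Their sum is $\sum_tb_1\cdots b_{t-1}(\beta-b_t)\le\beta$.

Given the nominal tree, the subtrees at these nodes have their original laws. So $\max_x\mathbb E\hat H(x)\le\beta(\max_x\mathbb E\hat H(x))_+$, and $\mathbb E\hat H\le0$. ∎

### 5.5. The Main Theorem

**Theorem 5.6 (Ground-state law).** Under Assumption 5.1, for every initial state $x$,
$$(1-\beta)h^\circ(x)=\gamma_0\Big(1+\frac{\mathcal E}\alpha+o(\mathcal E)\Big).$$
Here $\mathcal E$ is the bottom of the Dirichlet spectrum on $(0,\infty)$ of
$$-\frac\alpha2\frac{d^2}{dy^2}+\int\big(1-e^{-y\varepsilon}\big)d\omega^\star,\qquad\varepsilon=1-\beta\max_{x'}p_{xx'}(u).$$

*Proof.* Take $\tau=0$, and note that $\alpha/\theta=\gamma_0e^{\lambda\mathcal E/\alpha}$. For $\lambda>1$, Proposition 5.5 bounds $(1-\beta)h^\circ$ above by this quantity. For $\lambda<1$, Proposition 5.4 and (5.2) bound it below by the same quantity minus $O(\mathcal E^{3/2})$. Let $\lambda\to1$. ∎

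**Corollary 5.7 (The two-thirds law).** Let $-a_*=-2.338\ldots$ be the first zero of the Airy function. If also $\sup\varepsilon=o(\bar\varepsilon^{1/3})$, the supremum being over optimal actions, then
$$(1-\beta)h^\circ(x)=\gamma_0\Big(1+\frac{a_*+o(1)}{(2\alpha^2)^{1/3}}\,\bar\varepsilon^{\,2/3}\Big).$$

*Proof.* The potentials $\bar\varepsilon^{-2/3}K(\bar\varepsilon^{-1/3}s)$ converge locally uniformly to $s$. This limit has ground state $\mathrm{Ai}((2/\alpha)^{1/3}s-a_*)$ and energy $a_*(\alpha/2)^{1/3}$. Apply Lemma 5.2(b). ∎

**Corollary 5.8 (Sharpness).** In Theorem 4.3, $(1-\beta)h^\circ\to\gamma(\rho)$ if and only if the transitions are deterministic $\sigma_x$-almost everywhere. The constant $\kappa_\alpha$ in Theorem 4.2 is best possible.

*Proof.* For deterministic transitions, $\mathcal S\varphi=\log(Me^\varphi)$. Thus $\rho=\rho_0$ and $\varepsilon=1-\beta$, and Theorem 5.6 gives the convergence. Theorem 4.3 gives the converse. In a one-state model, $h^\star/h^\circ\to\kappa_\alpha$ as $\beta\to1$. ∎

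## 6. Tie-Breaking under Foresight

In this section $\omega$ is the occupation measure of the optimal policy, from any fixed initial state. By Theorem 3.1(c), it is the limit of the finite-pool selection laws.

### 6.1. The Parry Selection Law

**Theorem 6.1.** Under Assumption 5.1, $\|\omega-\omega^\star\|_{\mathrm{TV}}=O(\sqrt{\mathcal E})$.

*Proof. Step 1: an entropy inequality.* Put $a_0=\theta_0z-\alpha+\log\psi_x-\log\psi_f$. By (4.1), $e^{-a_0}\Lambda_x$ is the conditional law $\omega_x^\star$ of $\omega^\star$ given $x$. For bounded $F$, Lemma 4.1 therefore gives
$$\omega(F)\le\omega(a_0)+\max_x\log\omega_x^\star(e^F).\tag{6.1}$$

*Step 2: slips are rare.* Let $\bar\omega$ be the state marginal of $\omega$, and let $f_*\omega$ be the law of the nominal successor. The balance equation $\bar\omega=(1-\beta)\delta_{x_0}+\beta\int p\,d\omega$ implies
$$\|\bar\omega-f_*\omega\|_1\le2\omega(\varepsilon).$$
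With Theorem 5.6, this gives $\omega(a_0)\le C\mathcal E+C\omega(\varepsilon)$. Apply (6.1) with $F=t\varepsilon$ and a large fixed $t$. By (5.2), $\omega(\varepsilon)=O(\mathcal E)$, and hence $\omega(a_0)\le C\mathcal E$.

*Step 3: conclusion.* For $|F|\le1$, apply (6.1) to $t(F-\omega_x^\star(F))$ with $t=\sqrt{\mathcal E}$. Hoeffding's lemma gives
$$\omega\big(F-\omega_x^\star(F)\big)\le C\sqrt{\mathcal E}.$$
In particular $\|f_*\omega-\bar\omega Q\|_1\le C\sqrt{\mathcal E}$, so $\|\bar\omega-\bar\omega Q\|_1\le C\sqrt{\mathcal E}$. The limiting $Q$ is irreducible, so $\|\bar\omega-m\|_1\le C\sqrt{\mathcal E}$. Combine this with the last display. ∎

Thus the selected deficiency is asymptotically Gamma distributed, and the choice among tied actions is determined by the Perron vector of a linear problem.

### 6.2. The Critical Noise Threshold

Theorem 6.1 does not resolve sets of actions of weight $O(\mathcal E)$, and these can show a phase transition.

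Let $j_\nu$ be the first positive zero of the Bessel function $J_\nu$. On $[0,\infty)$, the map $\nu\mapsto j_\nu$ is smooth with positive derivative, and $j_\nu>\nu$ [19, Chapter 15]. Let $\nu(\xi)$ be its inverse for $\xi>j_0$, and put $\nu(\xi)=0$ for $\xi\le j_0$.

**Theorem 6.2 (Critical noise threshold).** Under Assumption 5.1, let $A$ be a set of optimal state–action pairs with slip probability $\eta$. Suppose that all other optimal actions are deterministic. Put $\delta=\omega^\star(A)$, and assume
$$\delta\to0,\qquad1-\beta=o(\delta^{3/2}),\qquad\frac{\sqrt{8\delta/\alpha}}\eta\to\xi\in(0,\infty).$$
Then
$$(1-\beta)h^\circ(x)=\gamma_0\Big[1+\frac\delta\alpha\Big(1-\frac{\nu(\xi)^2}{\xi^2}+o(1)\Big)\Big],$$
and
$$\frac{\omega(A)}\delta\longrightarrow\begin{cases}0,&\xi\le j_0,\\[2pt] \nu(\xi)\nu'(\xi)/\xi>0,&\xi>j_0.\end{cases}$$

*Proof. Step 1: the energy.* Take $\tau=t\mathbf 1_A$ with $|t|\le1$, and put $c_\xi=\sqrt{8/\alpha}/\xi$. Then, locally uniformly,
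$$\delta^{-1}\sum_xm_xK_x^\tau(s/\sqrt\delta)\to1-e^{-t}e^{-c_\xi s}.$$
This is the classical exponential well [20], with essential spectrum $[1,\infty)$.

For $\nu>0$, the decaying solution at energy $1-\nu^2/\xi^2$ is $J_\nu(\xi e^{-t/2}e^{-c_\xi s/2})$, as substitution shows. It satisfies the Dirichlet condition exactly when $J_\nu(\xi e^{-t/2})=0$. The lowest eigenvalue comes from the largest such $\nu$, and there is none when $\xi e^{-t/2}\le j_0$. By Lemma 5.2(b),
$$\mathcal E^\tau/\delta\to E(t):=1-\nu(\xi e^{-t/2})^2/\xi^2.$$
Since $E(0)>0$, one has $\mathcal E\asymp\delta$, so $\tau$ is an admissible toll. Theorem 5.6 gives the first claim.

*Step 2: the frequency.* Apply Proposition 5.4, with this toll, to the policy that is optimal without it. By Theorem 5.6,
$$\omega(X)=\theta(1-\beta)h^\circ-\alpha=(1-\lambda)\mathcal E+o(\mathcal E).$$
Letting $\lambda$ increase to $E(t)/E(0)$ gives
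$$\liminf\ t\,\omega(A)/\delta\ge E(t)-E(0).$$
This holds for both signs of $t$. The function $\nu^2$ is continuously differentiable, including at $j_0$. Dividing by $t$ and letting $t\to0$ from each side gives $\omega(A)/\delta\to E'(0)$, which is the stated limit. ∎

**Remark 6.3.** The switching layer of [1, Theorem 6.9] arises from making one branch slightly suboptimal. Here the branches remain exactly tied. The noisy branch is abandoned because it makes knowledge of later pools less useful.

## 7. Examples

### 7.1. Example 1: Arithmetic and Geometric Means

Let the unique optimal actions move deterministically around a cycle of $n$ states. Put $c_x=\Gamma(1+1/\alpha)C_x^{-1/\alpha}$. Equation (2.1) is linear, and $\rho_0=(\prod_xC_x)^{1/n}$. As $\beta\to1$,
$$(1-\beta)h^\star\to\frac1n\sum_xc_x,\qquad(1-\beta)h^\circ\to\frac1{\kappa_\alpha}\Big(\prod_xc_x\Big)^{1/n}.$$
Foresight thus replaces an arithmetic mean by a geometric one. In particular, some dependence on the spread of the $C_x$ is unavoidable in Theorem 4.2.

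### 7.2. Example 2: Noise Invisible to the Mean Equation

Take two interchangeable states, with actions sampled uniformly from $[-\frac14,\frac14]\cup[\frac34,\frac54]$.

- On the first interval, the reward is $-2|u|/(1-\delta)$ and the state always changes.
- On the second, the reward is $-2|u-1|/\delta$ and the state changes with probability $1-\eta$.

Then $V^\star=0$, $\alpha=1$ and $\rho_0=1$. The two branches have $\sigma_x$-masses $1-\delta$ and $\delta$.

Without foresight, $(1-\beta)h^\star=1$ and the second branch is selected with probability $\delta$, whatever the value of $\eta$. With foresight, in the regime of Theorem 6.2, $(1-\beta)h^\circ\to1/e$. The second branch keeps a positive fraction of its frequency $\delta$ exactly when
$$\lim\eta/\sqrt\delta<\sqrt8/j_0\approx1.176.$$

If instead both branches slip with probability $\eta\to0$, and $1-\beta=o(\eta)$, then Corollary 5.7 gives
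$$(1-\beta)h^\circ=e^{-1}\big(1+(1.855\ldots+o(1))\,\eta^{2/3}\big).$$

## 8. Conclusion

Knowledge of future candidate pools preserves the order of the sampled value gap and changes its coefficient. That coefficient is determined by a distributional equation for arbitrary kernels. Over long horizons it reaches the entropy barrier exactly for deterministic optimal dynamics. Near that case, its first correction is a ground-state energy, which also determines when a noisy optimal action is abandoned.

The long-horizon results take $N\to\infty$ first and assume irreducibility. Joint limits in $N$ and $\beta$, reducible nominal dynamics and state-dependent exponents are not treated here.

## References

1. M.-Z. Dai and C. Zhang, *Poisson tangent limits and critical policy switching for sampled Bellman operators*, arXiv:2608.11549, 2026.
2. T. Hubert et al., *Learning and planning in complex action spaces*, ICML, 2021.
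3. N. Merlis, D. Baudry and V. Perchet, *The value of reward lookahead in reinforcement learning*, NeurIPS, 2024.
4. V. Livanos and R. Mehta, *Minimization is harder in the prophet world*, SODA, 2024.
5. R. M. Karp and J. Pearl, *Searching for an optimal path in a tree with random costs*, Artificial Intelligence 21 (1983).
6. J. F. C. Kingman, *The first birth problem for an age-dependent branching process*, Ann. Probab. 3 (1975).
7. J. D. Biggins, *The first- and last-birth problems for a multitype age-dependent branching process*, Adv. Appl. Probab. 8 (1976).
8. K. B. Athreya, *Discounted branching random walks*, Adv. Appl. Probab. 17 (1985).
9. D. J. Aldous and A. Bandyopadhyay, *A survey of max-type recursive distributional equations*, Ann. Appl. Probab. 15 (2005).
10. E. Aïdékon, Y. Hu and Z. Shi, *Boundedness of discounted tree sums*, arXiv:2409.01048.
11. P. Maillard and O. Zeitouni, *Slowdown in branching Brownian motion with inhomogeneous variance*, Ann. Inst. H. Poincaré Probab. Statist. 52 (2016).
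12. J. Nolen, J.-M. Roquejoffre and L. Ryzhik, *Power-like delay in time inhomogeneous Fisher-KPP equations*, Comm. Partial Differential Equations 40 (2015).
13. B. Mallein, *Maximal displacement of a branching random walk in time-inhomogeneous environment*, Stochastic Process. Appl. 125 (2015); arXiv:1307.4496.
14. D. G. Aronson and H. F. Weinberger, *Multidimensional nonlinear diffusion arising in population genetics*, Adv. Math. 30 (1978).
15. É. Brunet and B. Derrida, *Shift in the velocity of a front due to a cutoff*, Phys. Rev. E 56 (1997).
16. B. D. Ziebart, J. A. Bagnell and A. K. Dey, *Modeling interaction via the principle of maximum causal entropy*, ICML, 2010.
17. S. Gaubert and J. Gunawardena, *The Perron–Frobenius theorem for homogeneous, monotone functions*, Trans. Amer. Math. Soc. 356 (2004).
18. W. Parry, *Intrinsic Markov chains*, Trans. Amer. Math. Soc. 112 (1964).
19. G. N. Watson, *A Treatise on the Theory of Bessel Functions*, 2nd ed., Cambridge University Press, 1944.
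20. H. A. Bethe and R. F. Bacher, *Nuclear physics A. Stationary states of nuclei*, Rev. Mod. Phys. 8 (1936).
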